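# Truncated Regression and Its Partial Derivatives under Arbitrary Heteroskedasticity: Asymptotic Normality and Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a Hölder regression function and its partial derivatives at a point when the response is truncated at a known threshold. The errors follow an exponential power law with known exponent $r>1$, the normal law being the main case. Their scale is an arbitrary measurable function of the regressors, with values in a known compact subinterval of $(0,\infty)$, and the design density is bounded above and away from zero. We construct an asymptotically normal local polynomial estimator whose order of bias depends only on the smoothness of the regression function, which is taken as known. We also determine the minimax rate up to constant factors. Where the regression function lies above the threshold, this is the usual nonparametric rate. At the threshold, the sample size is effectively divided by $(\log n)^{2-1/r}$. Below it, there is a further factor $\exp(C_*\sqrt{\log n})$, and $C_*$ is given explicitly by an arithmetic–geometric mean.

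**Key words:** Nonparametric Truncated Regression, Heteroskedasticity, Minimax Rates.
**JEL Classification:** C14, C24

## 1 Introduction

This paper concerns a regression model in which the response is observed only above a known threshold $c$. Without truncation, heteroskedasticity affects only the variance of a regression estimator. With truncation, it also shifts the conditional mean, and ignoring it makes likelihood estimators inconsistent (Hurd, 1979).

Park, Simar and Zelenyuk (2006) address this by local likelihood. They fit a polynomial of degree $p$ to the regression function $f$ and one of degree $q$ to the shape parameter $\tau$ of a known error law. Their main result, Theorem 3.2, assumes that $f$ and $\tau$ have $p+1$ and $q+1$ continuous derivatives. It gives a normal limit for the estimated $j$th derivatives of $f$, with a bias term of order $h^{(p\wedge q)-j+1}$ at bandwidth $h$. Thus a rough $\tau$ lowers the exponent of the rate for $f$, and the theorem says nothing when $\tau$ is not differentiable.

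Other methods remove this difficulty only in part. Lewbel and Linton (2002), Chen (2010) and Chen *et al.* (2018) leave the error law unknown, but smooth a conditional distribution that varies smoothly with the regressors. Higher-order orthogonal moments (Waterman and Lindsay, 1996; Mackey *et al.*, 2018; Bonhomme *et al.*, 2024, 2026) weaken the accuracy required of a nuisance estimator, but still require one that converges at a polynomial rate. The closest work is the symmetric trimming of Powell (1986), made local by Karlsson *et al.* (2009). It tolerates unknown heteroskedasticity, but uses only regions where $f>c$.

We treat all values of $f$ in a bounded range, with no smoothness of $\tau$. The error law is of exponential power type, which includes the normal law used in the simulations of Park *et al.*, and $\tau$ lies between known positive bounds. We make three contributions.

First, we obtain a normal limit with a bias term of order $h^{p-j+1}$, whatever $\tau$ may be. The variance is estimable, and it exceeds the usual order by at most a factor $n^{o(1)}$. Second, we find the exact order of this factor as a function of $f(x)-c$, uniformly through the transition at the threshold. Third, we prove a matching minimax lower bound. Hence arbitrary heteroskedasticity never changes the exponent of the optimal rate, but it has an unavoidable cost at and below the threshold. To our knowledge, neither the upper nor the lower bound at those points has appeared before.

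Several of our tools come from elsewhere. Moment functions that nearly eliminate a nuisance parameter appear in Dhaene and Weidner (2023), following Bonhomme (2012). The trade-off between approximation error and noise in extrapolation is studied by Demanet and Townsend (2019) and, for truncated densities, by Daskalakis *et al.* (2021). Our rational function is a variant of Zolotarev's; see Beckermann and Townsend (2017). Its use for approximating mixtures of elementary functions is standard (Beckermann and Reichel, 2009). Randomizing a rough nuisance function to obtain a lower bound follows Wang *et al.* (2008).

Section 2 defines the estimator and Section 3 states the theorems. Section 4 specializes them to normal errors, and Section 5 discusses their scope. The conditions and all proofs are in Section 6.

## 2 Local Polynomial Estimation

### 2.1 The Model and a Pilot Estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., where $X_i$ has density $g$ on $[0,1]^d$. Given $X_i=v$, the response has density $\varphi(y,f(v),\tau(v))$, where

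$$
\varphi(y,\nu,\omega)=\frac{\exp(-\omega|y-\nu|^r)}{\int_c^\infty\exp(-\omega|t-\nu|^r)\,dt}\,1(y\ge c). \tag{2.1}
$$

The function $\tau$ is measurable with values in $[a,b]$, where $0<a<b<\infty$. The function $f$ is $\alpha$-Hölder and satisfies $|f-c|\le M$. The constants $c,r,a,b,\alpha,M$ are known, and $r>1$. Put $p=\lceil\alpha\rceil-1$ and fix $x\in[0,1]^d$.

Let AGM denote the arithmetic–geometric mean, and define

$$
\ell=\frac{\alpha\log n}{2\alpha+d},\qquad \gamma=\frac2\pi\,\mathrm{AGM}(b,\,b-a),
$$

$$
I_n(\nu)=\big\{(\nu-c)_++\ell^{-1/r}\big\}^{2r-1}\exp\Big\{-4\sqrt{\gamma\ell}\,(c-\nu)_+^{r/2}\Big\}. \tag{2.2}
$$

It will turn out that $nI_n(f(x))$ is the effective sample size.

We reserve the first $n_0=\lfloor\sqrt n\rfloor$ observations for a pilot estimator of $f(x)$. Let $\tilde F$ be the empirical distribution function of the $Y_i$ with $i\le n_0$ and $\|X_i-x\|_\infty\le n_0^{-1/(2d)}$. For a probability measure $H$ on $[a,b]$, let $F_{\nu,H}$ be the distribution function of $\int\varphi(\cdot,\nu,\omega)H(d\omega)$. The pilot $\tilde f$ is the smallest minimizer of

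$$
\nu\mapsto\min_H\|\tilde F-F_{\nu,H}\|_\infty,\qquad |\nu-c|\le M .
$$

If no observation qualifies, set $\tilde f=c$.

### 2.2 The Estimating Function

We seek a function $\psi$ of the residual $\varepsilon=Y-f(X)$ whose mean is nearly zero for every value of $\tau$. When $f\le c$, no nontrivial function has mean exactly zero for all these values, by uniqueness of Laplace transforms. We therefore choose a function whose Laplace transform is very small on the relevant interval.

Put $\kappa=1-1/r$, $\lambda_-=a/2$ and $\lambda_+=b-a/2$. On $[\lambda_-,\lambda_+]$ define the measure

$$
Q(d\lambda)=\frac{\gamma\,d\lambda}{\pi\sqrt{(\lambda^2-\lambda_-^2)(\lambda_+^2-\lambda^2)}} .
$$

For large $L$, let $J=\lfloor LQ[\lambda_-,\lambda_+]\rfloor$, and define $\lambda_k$ by $LQ[\lambda_-,\lambda_k]=k$ for $0\le k\le J$. In particular $\lambda_0=a/2$. Set

$$
B(z)=\prod_{k=0}^J\frac{z-\lambda_k}{z+\lambda_k},\qquad \Gamma=2\sum_{k=0}^J\lambda_k .
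$$

For $\mu>0$ put

$$
s=\sqrt{\Gamma/\mu},\qquad A=s^\kappa(\mu\Gamma)^{1/4}e^{2\sqrt{\mu\Gamma}},\qquad \Lambda(z)=B(z)\,\frac{(z/s)^2}{(1+z/s)^6}.
$$

Let $\chi$ vanish on $(-\infty,0)$ and have Laplace transform $\Lambda$. It can be computed by partial fractions. Define

$$
\psi_{L,\mu}(u)=-A\,u^{r-1}e^{at/2}\chi(t),\qquad t=u^r-\mu, \tag{2.3}
$$

for $u\ge\mu^{1/r}$, and let $\psi_{L,\mu}(u)=0$ otherwise.

The pilot selects one of two functions. Take $L=\ell+(1+2\sqrt{\gamma M^r})\sqrt\ell$.

- **Case I.** If $\tilde f-c\ge\ell^{-1/r}$, let $\psi(u)=w^{-r-1}u(1-u^2/w^2)_+^3$ with $w=(\tilde f-c)/2$. This is a smooth form of Powell's trimming.
- **Case II.** Otherwise, let $\psi=\psi_{L,\mu}$ with $\mu=(c-\tilde f)_+^r+1/\ell$.

### 2.3 The Estimator

Let $z_p(u)$ list the monomials in $u\in\mathbb R^d$ of degree at most $p$, ordered by degree. Let $\mathcal E_j^T$ extract the block of degree $j$. Let $\theta^{(j)}(x)$ be the corresponding block of Taylor coefficients of $f$ at $x$, that is, the $j$th partial derivatives divided by their factorials.

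For a kernel $K$ and bandwidth $h$, write

$$
K_i=K\{(X_i-x)/h\},\qquad Z_i=z_p\{(X_i-x)/h\},\qquad N=(n-n_0)h^d .
$$

With sums taken over $i>n_0$, define

$$
\Psi(\vartheta)=\frac1N\sum K_iZ_i\,\psi(Y_i-\vartheta^TZ_i),\qquad
\hat D(\vartheta)=\frac1N\sum K_iZ_iZ_i^T\,\psi'(Y_i-\vartheta^TZ_i).
$$

Starting from $\vartheta_0=(\tilde f,0,\dots,0)^T$, iterate the map

$$
\vartheta\mapsto\vartheta+\hat D(\vartheta_0)^{-1}\Psi(\vartheta). \tag{2.4}
$$

Let $\hat\vartheta$ be the limit, or $\vartheta_0$ if the limit is undefined. The estimator is

$$
\hat\theta^{(j)}(x)=h^{-j}\mathcal E_j^T\hat\vartheta,\qquad j=0,\dots,p .
$$

It involves no estimate of the function $\tau$.

## 3 Theoretical Properties

Let $\mathcal P$ be the class of distributions of the form (2.1) that satisfy (A1)–(A3) of Section 6.1.

### 3.1 Asymptotic Distribution

Let $f_p$ be the Taylor polynomial of $f$ of degree $p$ at $x$, and let $\rho(v)=E[\psi'(\varepsilon)\mid X=v]$. For $i>n_0$, with the pilot sample held fixed, define

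$$
D=h^{-d}E[K_iZ_iZ_i^T\rho(X_i)],\qquad
\beta_n=D^{-1}h^{-d}E[K_iZ_i\rho(X_i)\{f(X_i)-f_p(X_i)\}].
$$

The variance estimator is

$$
\hat\Sigma_j=\frac{\mathcal E_j^T\hat D(\hat\vartheta)^{-1}\hat V\hat D(\hat\vartheta)^{-1}\mathcal E_j}{Nh^{2j}},\qquad
\hat V=\frac1N\sum K_i^2Z_iZ_i^T\psi(Y_i-\hat\vartheta^TZ_i)^2 .
$$

**Theorem 3.1.** *Assume (A1)–(A5). For each $j=0,\dots,p$ and along every sequence of distributions in $\mathcal P$,*

$$
\hat\Sigma_j^{-1/2}\Big\{\hat\theta^{(j)}(x)-\theta^{(j)}(x)-h^{-j}\mathcal E_j^T\beta_n\Big\}
$$

*converges in distribution to a standard normal vector. With probability tending to one, $|\beta_n|\le Ch^\alpha$ and the eigenvalues of*

$$
nh^{2j+d}\,I_n(f(x))\,\hat\Sigma_j
$$

*lie in $[C^{-1},C]$. The constant $C$ does not depend on $f$, $\tau$ or $g$.*

For $\alpha=p+1$, the bias term is $O(h^{p-j+1})$. This replaces the order $h^{(p\wedge q)-j+1}$ of Park *et al.*, and it holds even if $\tau$ and $g$ are discontinuous everywhere. If $h$ is chosen so that $nh^{2\alpha+d}I_n(\tilde f)\to0$, the bias can be dropped. The resulting Wald intervals have asymptotically correct coverage uniformly over $\mathcal P$.

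### 3.2 Minimax Rates

Define

$$
\delta_{n,j}(\nu)=\{nI_n(\nu)\}^{-(\alpha-j)/(2\alpha+d)} .
$$

**Theorem 3.2.** *Assume (A1)–(A4), and let $0\le j\le p$.*

*(i) With $h=\{nI_n(\tilde f)\}^{-1/(2\alpha+d)}$,*

$$
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\Big\{|\hat\theta^{(j)}(x)-\theta^{(j)}(x)|>C\,\delta_{n,j}(f(x))\Big\}=0 .
$$

*(ii) Let $\theta$ be any coordinate of $\theta^{(j)}(x)$, and let $M'<M$. There is $c_0>0$ such that, for every sequence $\nu_n$ with $|\nu_n-c|\le M'$,*

$$
\liminf_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal P:\ |f(x)-\nu_n|\le1/\ell}P\Big\{|T-\theta|\ge c_0\,\delta_{n,j}(\nu_n)\Big\}\ge\frac13 ,
$$

*where the infimum is over all estimators. This remains true when $g$ is fixed and known.*

It follows from (2.2) that

$$
I_n(\nu)\asymp I_n(\nu')\quad\text{whenever }|\nu-\nu'|\le1/\ell,\ \ |\nu-c|\le M, \tag{3.1}
$$

so the two bounds match. A single estimator attains the optimal order at all these levels, without knowing on which side of the threshold $f(x)$ lies. Since $I_n=n^{o(1)}$, the rate always has the exponent $(\alpha-j)/(2\alpha+d)$ of Stone (1980).

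## 4 An Illustration: Normal Errors

Suppose that before truncation the errors are normal, with a standard deviation that varies arbitrarily in $[\sigma_-,\sigma_+]$. Then $r=2$, $\tau=1/(2\sigma^2)$ and

$$
\gamma=\frac{\mathrm{AGM}(1,\,1-\sigma_-^2/\sigma_+^2)}{\pi\sigma_-^2}.
$$

At a fixed level $f(x)$, the effective sample size has the following order.

| Level | Effective sample size |
|---|---|
| $f(x)>c$ | $n$ |
| $f(x)=c$ | $n(\log n)^{-3/2}$ |
| $f(x)<c$ | $n(\log n)^{-3/2}\exp\big[-4\{c-f(x)\}\sqrt{\gamma\ell}\,\big]$ |

The transition takes place where $|f(x)-c|$ is of order $(\log n)^{-1/2}$. All three positions occur in Example 1 of Park *et al.*, where $f(v)=1.5+0.5v$ on $[-2,2]$ and $c=1$.

## 5 Concluding Remarks

For exponential power errors with $r>1$ and a shape parameter between known positive bounds, we have removed all smoothness of $\tau$ from the limit theory for $f$ and its derivatives, and found the exact order of the cost.

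Restrictions of this kind are needed. If $r=1$, the density (2.1) does not depend on $\nu$ when $\nu\le c$. The bound $b<\infty$ also matters. For $r=2$ and $u,\Delta>0$, the function $e^{-a(u+\Delta)^2}$ is proportional to $e^{-au^2}e^{-2a\Delta u}$, which is a mixture of the functions $e^{-\omega u^2}$, $\omega\ge a$. Without an upper bound, two different levels below the threshold can therefore produce the same mixture law.

Park *et al.* allow a general known error law and also estimate $\tau$, and we do neither. When $\tau$ is as smooth as $f$, their estimator avoids the factor $1/I_n$ in the variance. Exact rates for other error laws, and adaptation to $\alpha$, $a$ and $b$, are not treated here.

## 6 Regularity Conditions and Proof of Theorems

### 6.1 Regularity Conditions

(A1) $g_-\le g\le g_+$ on $[0,1]^d$, for fixed constants $0<g_-\le1\le g_+$.

(A2) $\tau:[0,1]^d\to[a,b]$ is Borel measurable.

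(A3) $|f-c|\le M$, the partial derivatives of $f$ of orders $1,\dots,p$ are bounded by $M$, and those of order $p$ are $(\alpha-p)$-Hölder with constant $M$.

(A4) $K$ is nonnegative, bounded, supported on $[-1,1]^d$, and bounded away from zero near the origin.

(A5) $h$ depends only on the pilot sample. For fixed $\eta_0,C_0>0$ and all large $n$, it satisfies $nh^d\ge n^{\eta_0}$ and $nh^{2\alpha+d}I_n(\tilde f)\le C_0$.

Below, $C$ is a positive constant that may change from line to line. It depends only on $r$, $d$, $\alpha$, $K$ and the constants in these conditions, as do the constants implicit in $\asymp$ and $O(\cdot)$. Both $L$ and $n$ are taken sufficiently large. Note that the denominator in (2.1) is bounded above and away from zero.

### 6.2 Three Lemmas

**Lemma 6.1.**

*(a) $\Gamma=\gamma L+O(1)$.*

*(b) $|B|\le L^Ce^{-L}$ on $[\lambda_-,\lambda_+]$, and $|B'(\lambda_k)|\ge L^{-C}e^{-L}$ for all $k$.*

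*(c) $|B|+|B'|\le Ce^{-L/C}$ on $[\lambda_-,3\lambda_+]$. For real $z\ge2\lambda_+$,*

$$
\exp(-\Gamma/z-CL/z^3)\le B(z)\le\exp(-\Gamma/z).
$$

*(d) For real $\xi$, $|B(i\xi)|=1$ and $|B'(i\xi)|\le\Gamma/\xi^2$. On the line $\operatorname{Re}z=-1/L$, $|B|\le C$.*

*Proof.* The distribution functions of $\sum_k\delta_{\lambda_k}$ and $LQ$ differ by at most one. Integration by parts therefore gives, for continuous $F$ of bounded variation,

$$
\Big|\sum_kF(\lambda_k)-L\int F\,dQ\Big|\le\sup|F|+\mathrm{TV}(F). \tag{6.1}
$$

Under $\lambda\mapsto\lambda^2$, the measure $2\lambda Q(d\lambda)/\gamma$ becomes the arcsine law on $[\lambda_-^2,\lambda_+^2]$. Taking $F(\lambda)=2\lambda$ proves (a).

For (b), put $G_z(\lambda)=\log|(\lambda+z)/(\lambda-z)|$ and $U(z)=\int G_z\,dQ$. The function $U$ is continuous and $U(0)=0$. In the upper half-plane it is the real part of an analytic function whose derivative is

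$$
\int\frac{2\lambda}{\lambda^2-z^2}\,Q(d\lambda)=\frac{\gamma}{\sqrt{(\lambda_-^2-z^2)(\lambda_+^2-z^2)}},
$$

by the formula for the Stieltjes transform of the arcsine law. The boundary values of this derivative are positive on $(0,\lambda_-)$ and purely imaginary on $(\lambda_-,\lambda_+)$. So $U$ is constant on $[\lambda_-,\lambda_+]$. By Gauss's formula for the AGM, its value there is

$$
\gamma\int_0^{\pi/2}\frac{dy}{\sqrt{\lambda_+^2-\lambda_-^2\sin^2y}}
=\frac{\gamma\pi}{2\,\mathrm{AGM}\big(b-a/2,\sqrt{b(b-a)}\big)}=1 .
$$

Fix $z\in[\lambda_-,\lambda_+]$ and let $F_z=\min(G_z,3\log L)$. This function is nonnegative and unimodal, so its variation is $O(\log L)$. It differs from $G_z$ only where $|\lambda-z|\le CL^{-3}$. Since the density of $Q$ has an integrable $3/2$ power, Hölder's inequality gives $\int(G_z-F_z)\,dQ\le CL^{-1}\log L$. By (6.1),

$$
\sum_kF_z(\lambda_k)=L+O(\log L).
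$$

As $-\log|B(z)|=\sum_kG_z(\lambda_k)$, the first bound in (b) follows.

An interval of length $y$ has $Q$-measure at most $C\sqrt y$, so the nodes are at least $L^{-2}/C$ apart. Hence $G_{\lambda_k}(\lambda_i)=F_{\lambda_k}(\lambda_i)$ for $i\ne k$. The second bound follows from

$$
|B'(\lambda_k)|=(2\lambda_k)^{-1}\exp\Big\{-\sum_{i\ne k}G_{\lambda_k}(\lambda_i)\Big\}.
$$

For (c), each of the $J+1\asymp L$ factors of $B$ has modulus at most $1-1/C$ and bounded derivative on $[\lambda_-,3\lambda_+]$. For $z\ge2\lambda_+$, use $2y\le\log\{(1+y)/(1-y)\}\le2y+Cy^3$ with $y=\lambda_k/z\le 1/2$.

For (d), each factor has modulus one on the imaginary axis, and $B'/B=\sum_k2\lambda_k/(z^2-\lambda_k^2)$. On $\operatorname{Re}z=-1/L$, each factor has modulus at most $1+C/L$. ∎

We shall use two integral formulas. Since $0<\kappa<1$, there is $C_\kappa>0$ with

$$
t^\kappa=C_\kappa\int_0^\infty(1-e^{-yt})\,y^{-1-\kappa}\,dy,\qquad t\ge0. \tag{6.2}
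$$

Next, for fixed $\beta$ and $\mu\ge1/L$, the substitution $z=se^v$ gives

$$
\int_0^\infty z^{-1-\beta}e^{-\mu z-\Gamma/z}\,dz
=s^{-\beta}\int_{\mathbb R}e^{-\beta v-2\sqrt{\mu\Gamma}\cosh v}\,dv
\asymp s^{-\beta}(\mu\Gamma)^{-1/4}e^{-2\sqrt{\mu\Gamma}} . \tag{6.3}
$$

The upper bound uses $\cosh v\ge1+v^2/2$ and $\mu\Gamma\ge1/C$. The lower bound already comes from the bounded range $0\le v\le(\mu\Gamma)^{-1/4}$.

**Lemma 6.2.** *Let $1/L\le\mu\le(M+1)^r$, $\psi=\psi_{L,\mu}$, $\omega\in[a,b]$ and $q(u)=e^{-\omega|u|^r}$. Put*

$$
\sigma^2=L^{2-1/r}e^{4\sqrt{\gamma\mu L}},\qquad \bar\psi(u)=\sup_{|\Delta|\le L^{-2}}(|\psi'|+|\psi''|)(u+\Delta).
$$

*Then $\psi\in C^2(\mathbb R)$, and the following hold.*

*(a) $|\psi|+|\psi'|+|\psi''|\le e^{C\sqrt L}(1+|u|)^{3r}e^{(a/2-1/L)|u|^r}$, and $\int\bar\psi^2q\le e^{C\sqrt L}$.*

*(b) $|\int\psi q|\le L^C\exp(-L+2\sqrt{\gamma\mu L})$.*

*(c) $\int\psi'q$ is positive and $\int\psi'q\asymp1$.*

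*(d) $\int\psi^2q\asymp\sigma^2$, and $\int\psi^2\,1\{|\psi|>\exp(L^{3/4})\}\,q\le CL^{-1/2}\sigma^2$.*

*Proof.* We have $\sqrt L/C\le s\le CL$ and $A\le L^Ce^{2\sqrt{\gamma\mu L}}$.

(a) The poles of $\Lambda$ lie to the left of the line $\operatorname{Re}z=-1/L$. On that line $|\Lambda(z)|\le C(1+|z|/s)^{-4}$. Laplace inversion along it shows that $\chi\in C^2(\mathbb R)$ and

$$
|\chi|+|\chi'|+|\chi''|\le L^Ce^{-t/L}.
$$

Since $u\ge L^{-1/r}$ on the support of $\psi$, the pointwise bound follows. Also $(|u|+L^{-2})^r\le|u|^r+CL^{-2}(1+|u|^r)$. Hence $\bar\psi^2q\le e^{C\sqrt L}(1+|u|)^{6r}e^{-|u|^r/L}$, and we integrate.

(b) Put $z_0=\omega-a/2\in[\lambda_-,\lambda_+]$. Substituting $t=u^r-\mu$ gives $\int\psi q=-Ar^{-1}e^{-\omega\mu}\Lambda(z_0)$. Apply Lemma 6.1(b).

(c) Integration by parts, the same substitution and (6.2) give

$$
\begin{aligned}
\int\psi'q&=-A\omega e^{-\omega\mu}\int_0^\infty(t+\mu)^\kappa\chi(t)e^{-z_0t}\,dt\\
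&=A\omega e^{-\omega\mu}C_\kappa\int_0^\infty\{e^{-y\mu}\Lambda(z_0+y)-\Lambda(z_0)\}\,y^{-1-\kappa}\,dy .
\end{aligned}
$$

For $y\le2\lambda_+$, the braces are $O(ye^{-L/C})$ by Lemma 6.1(c). The term $\Lambda(z_0)$ contributes $O(e^{-L/C})$ to the rest of the integral. Both contributions are $o(1/A)$.

What remains is the integral of the positive function $e^{-y\mu}\Lambda(z)y^{-1-\kappa}$ over $y>2\lambda_+$, where $z=z_0+y$. On this range $y\asymp z$ and $e^{-y\mu}\asymp e^{-z\mu}$. We have $\Lambda(z)\le e^{-\Gamma/z}$ throughout. For $z=se^v$ with $0\le v\le(\mu\Gamma)^{-1/4}$, we also have $\Lambda(z)\ge e^{-\Gamma/z}/C$, because $z\ge\sqrt L/C$. By (6.3) with $\beta=\kappa$, the integral is of exact order $1/A$.

(d) Parseval's identity and Lemma 6.1(d) give $\int\chi^2\asymp s$ and

$$
\int t^2\chi^2=\frac1{2\pi}\int|\Lambda'(i\xi)|^2d\xi\le C(\Gamma^2s^{-3}+s^{-1})\le C\mu^2s . \tag{6.4}
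$$

Now

$$
\int\psi^2q=A^2r^{-1}e^{-\omega\mu}\int_0^\infty(t+\mu)^\kappa e^{-(\omega-a)t}\chi(t)^2\,dt .
$$

The last integral is at most $C\mu^\kappa s$, since $(t+\mu)^\kappa\le C\mu^\kappa(1+t^2/\mu^2)$. It is at least $\mu^\kappa s/C$, since by (6.4) half the mass of $\chi^2$ lies in $[0,C\mu]$. Finally,

$$
A^2\mu^\kappa s=\Gamma^{1+\kappa}e^{4\sqrt{\mu\Gamma}}\asymp\sigma^2 .
$$

By (a), $|\psi|>\exp(L^{3/4})$ forces $t>\sqrt L$. By (6.4), this range contributes at most $CL^{-(2-\kappa)/2}\mu^2s\le CL^{-1/2}\mu^\kappa s$ to the last integral. ∎

**Lemma 6.3.** *For some $\eta_1>0$, $\sup_{P\in\mathcal P}P\{|\tilde f-f(x)|>n^{-\eta_1}\}\to0$.*

*Proof.* We first show that

$$
\epsilon:=\|F_{\nu,H}-F_{\nu',H'}\|_\infty\ge|\nu-\nu'|^8/C \tag{6.5}
$$

for all $\nu,\nu'\in[c-M,c+M]$ and all $H,H'$.

Suppose that $\Delta=|\nu-\nu'|>0$ is small. Take $\psi=\psi_{L,\mu}$ with $L=2\log(1/\Delta)$ and $\mu=(M+1)^r$. Its support lies above both $c-\nu$ and $c-\nu'$. Lemma 6.2(a)–(c) and Taylor's formula give

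$$
\int\psi(y-\nu)\,dF_{\nu,H}=O(\Delta^2e^{C\sqrt L}),\qquad
\Big|\int\psi(y-\nu)\,dF_{\nu',H'}\Big|\ge\Delta/C-\Delta^2e^{C\sqrt L}.
$$

The two integrals therefore differ by at least $\Delta/C$. On the other hand, for $u\ge0$,

$$
|F_{\nu,H}-F_{\nu',H'}|(\nu+u)\le\min(\epsilon,Ce^{-0.9au^r})\le C\epsilon^{1/4}e^{-0.6au^r}.
$$

Integrating by parts and using Lemma 6.2(a), the difference is at most $\epsilon^{1/4}e^{C\sqrt L}$. Thus $\epsilon\ge\Delta^8$ for all sufficiently small $\Delta$.

The parameter set is compact, with the weak topology for $H$, and $F_{\nu,H}$ is continuous in the parameter in supremum norm. So for the remaining values of $\Delta$ it suffices to rule out $\epsilon=0$ with $\nu>\nu'$. In that case there would be nonzero finite measures $H_1,H_2$ on $[a,b]$ with

$$
\int e^{-\omega(y-\nu)^r}H_1(d\omega)=\int e^{-\omega(y-\nu')^r}H_2(d\omega)
$$

for all large $y$. By analyticity this holds for all $y>\nu$. As $y\downarrow\nu$, the derivative of the left side tends to zero because $r>1$, while that of the right side has a negative limit. This contradiction proves (6.5).

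With probability tending to one, $\tilde F$ uses at least $n^{1/4}/C$ observations. Given their number, they are i.i.d. Since $F_{\nu,H}$ is uniformly Lipschitz in $\nu$, their distribution function is within $Cn_0^{-(\alpha\wedge1)/(2d)}$ of some $F_{f(x),H}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\tilde F-F_{f(x),H}\|_\infty\le n^{-\eta'}$ with probability tending to one, for some $\eta'>0$. The fitted mixture is then within $2n^{-\eta'}$ of $F_{f(x),H}$, and (6.5) completes the proof. ∎

### 6.3 Proof of Theorem 3.1

By (A5) and Lemma 6.3, we may fix $\eta>0$ such that, with probability tending to one,

$$
|\tilde f-f(x)|\le n^{-2\eta},\qquad h^{\alpha\wedge1}\le n^{-2\eta},\qquad N\ge n^{4\eta}.
$$

We condition on a pilot sample in this event. All the following bounds are uniform over such samples and over $\mathcal P$.

Put $\sigma_n^2=1/I_n(\tilde f)$ and $\epsilon_n=\sigma_nN^{-1/2}$. Then $1/C\le\sigma_n\le n^{o(1)}$, and $\sigma_n^2\asymp1/I_n(f(x))$ by (3.1). Condition (A5) implies

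$$
h^\alpha+e^{-\ell}\le C\epsilon_n,\qquad \epsilon_n\le n^{-2\eta+o(1)}. \tag{6.6}
$$

*Moments.* If $\|v-x\|_\infty\le h$, then $|f(v)-\tilde f|\le Cn^{-2\eta}$. It follows that the support of $\psi$ lies in $[c-f(v),\infty)$. In Case I this is because $f(v)-c\ge w$. In Case II it is because $\mu^{1/r}\ge(c-\tilde f)_++1/(C\ell)$.

Define $\bar\psi$ as in Lemma 6.2 in both cases, and write $E_v$ for expectation given $X=v$. We claim that

$$
\begin{gathered}
E_v\psi(\varepsilon)=o(e^{-\ell}),\qquad \rho(v)\asymp1,\qquad E_v\bar\psi(\varepsilon)^2\le n^{o(1)},\\
E_v\psi(\varepsilon)^2\asymp\sigma_n^2,\qquad E_v\big[\psi(\varepsilon)^21\{|\psi(\varepsilon)|>n^\eta\}\big]=o(\sigma_n^2).
\end{gathered} \tag{6.7}
$$

In Case II this is Lemma 6.2. Indeed, $\sqrt{\mu L}=\sqrt\ell\,(c-\tilde f)_+^{r/2}+O(1)$, so $\sigma^2\asymp\sigma_n^2$. The choice of $L$ makes the bound in part (b) at most $L^Ce^{-\ell-\sqrt\ell}$.

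In Case I the mean is zero by symmetry, and

$$
\int\psi'q=r\omega\int_{-1}^1|y|^r(1-y^2)^3e^{-\omega w^r|y|^r}dy\asymp1,\qquad
\int\psi^2q\asymp w^{1-2r}\asymp\sigma_n^2 .
$$

Moreover $\psi$, $\psi'$ and $\psi''$ are bounded by $\ell^C$. This proves (6.7).

By (A1), (A4) and (6.7), the eigenvalues of $D$ are of exact order one. Those of $V=h^{-d}E[K_i^2Z_iZ_i^T\psi(\varepsilon_i)^2]$ are of exact order $\sigma_n^2$. Since $|f-f_p|\le Ch^\alpha$ on the kernel window, $|\beta_n|\le Ch^\alpha$.

*Expansion.* Define $\vartheta^*$ by $\vartheta^{*T}Z_i=f_p(X_i)$, so that $\mathcal E_j^T\vartheta^*=h^j\theta^{(j)}(x)$. Let $\mathcal B$ be the closed ball of radius $n^{-\eta}$ about $\vartheta^*$. It contains $\vartheta_0$.

For $\vartheta\in\mathcal B$ and $K_i>0$, the residual $Y_i-\vartheta^TZ_i$ is within $Cn^{-\eta}$ of $\varepsilon_i$. Replacing it by $\varepsilon_i$ changes $\hat D(\vartheta)$ by at most $Cn^{-\eta}N^{-1}\sum K_i\bar\psi(\varepsilon_i)$. The resulting matrix has mean $D$, and its entries have variance at most $n^{o(1)}/N$. Therefore

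$$
\sup_{\vartheta\in\mathcal B}\|\hat D(\vartheta)-D\|=o_p(1). \tag{6.8}
$$

Let $S_n$ be $N^{-1}\sum K_iZ_i\psi(\varepsilon_i)$ minus its mean. Expand $\psi\{\varepsilon_i+f(X_i)-f_p(X_i)\}$ to second order. By (6.6) and (6.7),

$$
\begin{aligned}
\Psi(\vartheta^*)&=S_n+o(e^{-\ell})+D\beta_n+O_p\{n^{o(1)}(h^\alpha N^{-1/2}+h^{2\alpha})\}\\
&=S_n+D\beta_n+o_p(\epsilon_n).
\end{aligned}
$$

In particular $\Psi(\vartheta^*)=O_p(\epsilon_n)=o_p(n^{-\eta})$.

The Jacobian of $\Psi$ is $-\hat D$. By (6.8), with probability tending to one, the map (2.4) has Lipschitz constant at most $1/2$ on $\mathcal B$ and moves $\vartheta^*$ by at most $n^{-\eta}/2$. It is then a contraction of $\mathcal B$, so $\hat\vartheta\in\mathcal B$ and $\Psi(\hat\vartheta)=0$. Integrating the Jacobian from $\vartheta^*$ to $\hat\vartheta$ gives

$$
\hat\vartheta-\vartheta^*=\beta_n+D^{-1}S_n+o_p(\epsilon_n). \tag{6.9}
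$$

*Normal limit.* We have $\operatorname{var}(S_n)=N^{-1}\{V+o(1)\}$. Since $\sigma_n\sqrt N\ge n^{2\eta}/C$, the last relation in (6.7) implies Lindeberg's condition. Thus $\sqrt N\,V^{-1/2}S_n$ is asymptotically standard normal.

It remains to show that $\hat V=V+o_p(\sigma_n^2)$. Replacing the fitted residual by $\varepsilon_i$ changes $\psi$ by at most $Cn^{-\eta}\bar\psi(\varepsilon_i)$. By the Cauchy–Schwarz inequality, this changes $\hat V$ by $o_p(\sigma_n^2)$. Now split the sum according to whether $|\psi(\varepsilon_i)|>n^\eta$. The large terms have expected total norm $o(\sigma_n^2)$. The other terms have a sum whose entries have variance at most $Cn^{2\eta}\sigma_n^2/N=o(\sigma_n^4)$. This proves the claim.

The matrices $D$ and $V/\sigma_n^2$ stay in a compact set of positive definite matrices. The theorem follows from (6.8), (6.9) and Slutsky's lemma. ∎

### 6.4 Proof of Theorem 3.2

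The bandwidth in part (i) satisfies (A5). By Theorem 3.1 and (3.1), the error divided by $\delta_{n,j}(f(x))$ is tight along every sequence in $\mathcal P$. This proves (i).

For part (ii), we show that a shift in location can be imitated by changing the distribution of the shape parameter. Put $\omega_k=\lambda_k+a/2\in[a,b]$ and $S(u)=\operatorname{sgn}(u)|u|^{r-1}$. Write

$$
\|F\|_m^2=\int_m^\infty F(u)^2e^{a|u|^r}du .
$$

**Lemma 6.4.** *For $|m|\le M$ there are real numbers $w_0,\dots,w_J$, with $|w_k|\le L^Ce^L$, such that*

$$
\Big\|S(u)e^{-a|u|^r}-\sum_kw_ke^{-\omega_k|u|^r}\Big\|_m^2
\le C\{(-m)_++L^{-1/r}\}^{2r-1}\exp\big(-4\sqrt{\gamma L}\,m_+^{r/2}\big).
$$

*Proof.* First let $m=0$ or $m\ge L^{-1/r}$. Put $\mu=m^r$ and $w_k=w_k'e^{(\lambda_k-\lambda_0)\mu}$. Under $t=u^r-\mu$, the left side becomes

$$
r^{-1}e^{-a\mu}\Big\|(t+\mu)^\kappa e^{-\lambda_0t}-\sum_kw_k'e^{-\lambda_kt}\Big\|_*^2,
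\qquad \|F\|_*^2=\int_0^\infty\frac{F(t)^2}{(t+\mu)^\kappa}\,dt . \tag{6.10}
$$

For $z\ge\lambda_-$ define

$$
W_k(z)=\frac{B(z)}{(z-\lambda_k)B'(\lambda_k)},\qquad e_z(t)=e^{-zt}-\sum_kW_k(z)e^{-\lambda_kt},
$$

with removable singularities filled in. Then $e_{\lambda_0}=0$. By Lemma 6.1(b), $|W_k|+|W_k'|\le L^Ce^L$ on $[\lambda_-,\infty)$.

The Laplace transform of $e_z$ at $\zeta$ is

$$
\frac1{\zeta+z}-\sum_k\frac{W_k(z)}{\zeta+\lambda_k}=\frac{B(z)B(\zeta)}{\zeta+z}.
$$

To verify this when $z$ is not a node, use $B(-\zeta)=1/B(\zeta)$ to see that both sides have the same simple poles and residues, and note that both vanish at infinity. At the nodes it holds by continuity.

Multiplication of Laplace transforms by $B$ is an isometry of $L^2(0,\infty)$. It is also causal, being the identity plus convolution with a function supported on $[0,\infty)$. Applying it to $e^{-zt}1(t\le t_0)$ gives the classical energy-delay inequality

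$$
\int_0^{t_0}e_z(t)^2dt\le B(z)^2\int_0^{t_0}e^{-2zt}dt\qquad\text{for all }t_0>0 .
$$

The weight in $\|\cdot\|_*$ is decreasing, so it is a mixture of indicators of such intervals. Hence

$$
\|e_z\|_*\le|B(z)|\,\|e^{-zt}\|_*\le C|B(z)|\min\{z^{(\kappa-1)/2},\ z^{-1/2}\mu^{-\kappa/2}\}. \tag{6.11}
$$

Now choose

$$
w_k'=C_\kappa\int_0^\infty\{W_k(\lambda_0)-e^{-y\mu}W_k(\lambda_0+y)\}\,y^{-1-\kappa}dy .
$$

The bounds on $W_k$ and its derivative give $|w_k'|\le L^Ce^L$. By (6.2) and $e_{\lambda_0}=0$, the function inside the norm in (6.10) equals

$$
-C_\kappa\int_0^\infty e^{-y\mu}\,e_{\lambda_0+y}(t)\,y^{-1-\kappa}dy .
$$

Apply Minkowski's inequality and (6.11) with $z=\lambda_0+y$. For $y\le2\lambda_+$ we have $|B(z)|\le Cye^{-L/C}$, because $B(\lambda_0)=0$. This range contributes $O(e^{-L/C})$, which is negligible. For $y>2\lambda_+$ we have $y\asymp z$ and $B(z)\le e^{-\Gamma/z}$. If $\mu=0$, this range contributes at most

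$$
C\int_0^\infty z^{-1-(1+\kappa)/2}e^{-\Gamma/z}dz\le C\Gamma^{-(1+\kappa)/2}.
$$

If $\mu\ge1/L$, then by (6.3) with $\beta=\kappa+1/2$ it contributes at most

$$
C\mu^{-\kappa/2}s^{-\kappa-1/2}(\mu\Gamma)^{-1/4}e^{-2\sqrt{\mu\Gamma}}=C\Gamma^{-(1+\kappa)/2}e^{-2\sqrt{\mu\Gamma}} .
$$

Squaring and using Lemma 6.1(a) proves the lemma for these $m$.

For any other $m<L^{-1/r}$, use the weights constructed for $m=0$, and let $E(u)$ be the approximation error. For $u<0$ we have $E(u)=E(-u)+2S(u)e^{-a|u|^r}$. Therefore

$$
\|E\|_m^2\le3\|E\|_0^2+C(-m)_+^{2r-1}.
$$

The exponential factor in the lemma is bounded away from zero on this range of $m$, so the proof is complete. ∎

*Two hypotheses.* Fix $g$, and put $I=I_n(\nu_n)$, $m=c-\nu_n$ and $h=(nI)^{-1/(2\alpha+d)}$. Take a smooth function $\phi$, supported on $[-1,1]^d$ and bounded by one, whose derivative at zero corresponding to $\theta$ is nonzero. For a small constant $\epsilon>0$, let

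$$
\Delta(v)=\epsilon h^\alpha\phi\{(v-x)/h\},\qquad f_0\equiv\nu_n,\qquad f_1=\nu_n+\Delta .
$$

For large $n$, both functions satisfy (A3) and are within $1/\ell$ of $\nu_n$. Their values of $\theta$ differ by a fixed positive multiple of $\epsilon\,\delta_{n,j}(\nu_n)$.

Choose a constant $C_1$ such that $h^\alpha\le e^{-\ell+C_1\sqrt\ell}$ and $I^{1/2}\ge e^{-C_1\sqrt\ell}$. Apply Lemma 6.4 with

$$
L=\ell-(2C_1+1)\sqrt\ell .
$$

Since $\sqrt L=\sqrt\ell+O(1)$, the bound in that lemma is at most $CI$. Put $\bar w=I^{1/2}/(J+1)$. For large $n$,

$$
ar|\Delta(v)w_k|\le L^Ce^{-(C_1+1)\sqrt\ell}\le\bar w . \tag{6.12}
$$

For $u=y-\nu_n\ge m$ and $\Delta=\Delta(v)$, define

$$
\begin{aligned}
p_0(u)&=e^{-a|u|^r}+\sum_k(\bar w+ar\Delta w_k)\,e^{-\omega_k|u|^r},\\
p_1(u)&=e^{-a|u-\Delta|^r}+\bar w\sum_ke^{-\omega_k|u-\Delta|^r}.
\end{aligned}
$$

By (6.12), all coefficients are nonnegative. After normalization, $p_i$ is therefore a mixture $\int\varphi(y,f_i(v),\omega)H_{i,v}(d\omega)$. Here $H_{i,v}$ is a probability measure on $\{\omega_0,\dots,\omega_J\}$, whose weights are continuous in $v$.

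Uniformly in $\omega\in[a,b]$, the derivative of $e^{-\omega|u|^r}$ is bounded on $[u-1,u+1]$ by $Ce^{-3a|u|^r/4}$. The same bound holds for its Hölder constant of order $(r-1)\wedge1$ on that interval. Taylor's formula and Lemma 6.4 give

$$
\|p_1-p_0\|_m\le C|\Delta|I^{1/2}+C|\Delta|^{r\wedge2}+C(J+1)\bar w|\Delta|\le C|\Delta|I^{1/2}.
$$

The last step holds because $\Delta$ is polynomially small in $n$, while $I=n^{o(1)}$. Since $p_0\ge e^{-a|u|^r}$,

$$
\int_m^\infty(\sqrt{p_1}-\sqrt{p_0})^2\le\|p_1-p_0\|_m^2\le C\Delta^2I .
$$

As $\int_m^\infty p_0\ge1/C$, normalization changes this bound only by a constant factor.

Let $\bar P_i$ be the law of $(X,Y)$ with design density $g$ and these conditional mixtures. The squared Hellinger distance between $\bar P_0$ and $\bar P_1$ is at most

$$
CI\int\Delta^2g\le C\epsilon^2Ih^{2\alpha+d}=C\epsilon^2/n .
$$

For small $\epsilon$, the total variation distance between $\bar P_0^{\,n}$ and $\bar P_1^{\,n}$ is thus at most $1/4$.

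*From mixtures to shape functions.* Partition $[0,1]^d$ into finitely many cells of volume at most $n^{-3}$, and attach independent uniform variables to the cells. Let $\tau_i(v)$ be the quantile of $H_{i,v}$ at the variable attached to the cell containing $v$. Every realization of $\tau_i$ satisfies (A2). This defines two priors on the class in part (ii).

Given design points in distinct cells, the values $\tau_i(X_1),\dots,\tau_i(X_n)$ are independent with laws $H_{i,X_1},\dots,H_{i,X_n}$. The probability that two design points share a cell is at most $g_+/n$. So the marginal law of the sample under the $i$th prior is within $g_+/n$ of $\bar P_i^{\,n}$ in total variation.

Every test between the two priors therefore has error probabilities summing to at least $3/4-o(1)$. Choose $c_0$ so that $2c_0\delta_{n,j}(\nu_n)$ is less than the separation of the two values of $\theta$. Given an estimator $T$, consider the test that selects the value closer to $T$. Under one of the priors, $|T-\theta|\ge c_0\delta_{n,j}(\nu_n)$ with probability at least $3/8-o(1)$. This proves (ii). ∎
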